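# A Short Proof of Consistency for the Conditional Score with Functional Measurement Error

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jadhav & Ma (2018) gave a consistency theorem for the conditional-score estimator in functional logistic regression with functional measurement error. We give a short proof of that theorem, with the same radius and growth condition and under weaker hypotheses. Evaluating the conditioning statistic at a wrong parameter only shifts the conditional log odds. This yields the mean of the score exactly and removes the term-by-term analysis of its Jacobian. A parallel argument treats a Gaussian response. We also show that the original hypotheses cannot all hold when the dimension diverges, whereas the weakened ones can, and we obtain a rate that is valid for covariates bounded in $L^2$.

## 1. Introduction

Regression on a curve $X(\cdot)$ is generally biased when only a noisy version $W(\cdot)=X(\cdot)+U(\cdot)$ is recorded. For vector covariates with normal errors, Stefanski & Carroll (1987) obtained unbiased estimating equations by conditioning on a statistic that is sufficient for the unobserved covariate. Chakraborty & Panaretos (2017) studied linear regression when the error is a process with banded covariance. Jadhav & Ma (2018) applied the conditional score to the first $p_n$ coordinates of the curves, with $p_n\to\infty$. Their main result, Theorem 1, says that for a binary response the score points inward on a sphere of radius $\zeta\sqrt{p_n/n}$ about the true parameter. Their Theorem 2 is the Gaussian counterpart.

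Their argument, the only one we know for these statements, has the pattern used by Wang (2011) for generalized estimating equations. It computes the random Jacobian, splits it into five terms, bounds the logistic weights by their sample extremes, and balances a positive term against a negative one. Gauss & Nagler (2024) give a general theory in which negative curvature is needed only in expectation, but that curvature must still be verified for each model.

We verify it with Bayes' rule. At a parameter displaced by $h$ from the truth, the conditional log odds differ from their nominal value by $X'h$, where $X$ is the *true* covariate. The competing terms therefore never appear. Taylor's formula and Markov's inequality handle the fluctuation about the mean.

The hypotheses need some care. Those of Jadhav & Ma are incompatible with $p_n\to\infty$ (Section 2.3), so both of their theorems, read literally, are vacuously true. Our proof of Theorem 1 does not use this fact: it works under weaker hypotheses that can be satisfied. For a Gaussian response the weaker hypotheses give a consistent root at the stated rate. The sign inequality itself then needs a matrix factor or an extra condition, as a counterexample shows. The literal form of their Theorem 2 is thus obtained only through the incompatibility. All references to their paper are to the arXiv version.

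## 2. Methods

The curves $X_i(\cdot)$, $i=1,\dots,n$, are deterministic and may depend on $n$. The errors $U_i(\cdot)$ are independent centered Gaussian elements of $L^2$ with a fixed covariance function $K$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, so that $\sum_k\lambda_k<\infty$. We assume that measurement error is present, that is, $\lambda_1>0$. This is implicit in the density (2.4) of Jadhav & Ma, and their theorems are false without it (Example 3).

Let $X_i$, $W_i$, $U_i$ and $\tilde\beta$ collect the first $p_n$ coordinates of the curves and of the true slope in the eigenbasis of $K$, where $p_n\to\infty$. Then
$$W_i=X_i+U_i,\qquad U_i\sim N(0,\Omega_1),\qquad \Omega_1=\operatorname{diag}(\lambda_1,\dots,\lambda_{p_n}).$$
As in Jadhav & Ma, the responses follow the truncated model with linear predictor $\tilde\beta_0+X_i'\tilde\beta$ and a bounded intercept. They are independent of each other and of the errors. The known matrix $\Omega$ equals $\Omega_1$ for a binary response, and $\Omega_1/\sigma^2$ for a Gaussian response with variance $\sigma^2$.

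We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of any array and $D$ for the derivative in the parameter. The letter $C$ denotes constants that do not depend on $n$, $i$ or $\zeta$. The score, called $U$ by Jadhav & Ma, is called $S$ here. With $\tilde\theta$ the true parameter, $S$ satisfies the *sign condition at rate* $r_n$ if for every $\epsilon>0$ there is $\zeta>0$ such that, for all large $n$,
$$P\Big(\sup_{\|h\|=\zeta r_n}h'S(\tilde\theta+h)<0\Big)\ge1-\epsilon.\tag{2.1}$$
On this event a continuous $S$ has a root within $\zeta r_n$ of $\tilde\theta$ (Ortega & Rheinboldt, 1970, Theorem 6.3.4).

### 2.1 Binary Response

Let $F(t)=1/(1+e^{-t})$ and $\theta=(\beta_0,\beta')'$. Put $X_{ci}=(1,X_i')'$, $W_{ci}=(1,W_i')'$ and $\Omega_c=\operatorname{diag}(0,\Omega)$. The model is $P(Y_i=1)=F(X_{ci}'\tilde\theta)$. The conditional score is $S=\sum_i\psi_i$, where
$$\psi_i(\theta)=\{Y_i-F(t_i)\}V_i,\qquad t_i=W_{ci}'\theta+(Y_i-\tfrac12)\theta'\Omega_c\theta,\qquad V_i=W_{ci}+(Y_i-1)\Omega_c\theta.\tag{2.2}$$
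We keep the original numbering of the assumptions.

**Assumption 1.** The slope is square integrable and $\|\tilde\beta\|<m_1<\infty$.

**Assumption 2.** $\int X_i^2(t)\,dt<m_2<\infty$ for all $i$.

**Assumption 3.** $\|\Omega\|\le C$.

**Assumption 4.** $p_n^4/n\to0$.

**Assumption 5.** Let $B=\lambda_{\min}(n^{-1}\sum_iW_{ci}W_{ci}')$ and $R=\max_iW_{ci}'\tilde\theta-\min_iW_{ci}'\tilde\theta$. With probability tending to one,
$$\lambda_1e^{\lambda_1m_1}\le\frac{Be^{-R}}{1+\exp(\min_iW_{ci}'\tilde\theta)}.$$

Jadhav & Ma require the last inequality almost surely, which is stronger. In place of Assumption 2 we use only the following consequence of Assumptions 1 and 2.

**Assumption 2′.** $\|X_i\|^2\le Cp_n$ and $|X_i'\tilde\beta|\le C$ for all $i$.

**Theorem 1.** *Under Assumptions 1, 2′, 3, 4 and 5, the score (2.2) satisfies the sign condition at rate $\sqrt{p_n/n}$. In particular, Theorem 1 of Jadhav & Ma holds.*

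The proof uses the deterministic quantities
$$\Sigma=\frac1n\sum_iX_{ci}X_{ci}',\qquad \kappa_n=\lambda_{\min}(\Sigma),\qquad \eta_n=\|\Sigma^{-1/2}\Omega_c\tilde\theta\|,\qquad \nu_n=\min_iE\dot F\{t_i(\tilde\theta)\},$$
where dots denote derivatives of $F$. We also put $L^2=1+\max_i\|X_i\|^2+\operatorname{tr}\Omega_1$, so that $L^2\le Cp_n$.

**Proof.** For $\|\theta-\tilde\theta\|\le1$, both $V_i$ and $Dt_i$ have norm at most $C\|W_{ci}\|$. Their derivatives are constant in $\theta$ and bounded. Since $F,\dot F,\ddot F$ are bounded and $\|W_{ci}\|\ge1$, the product rule gives
$$\|D^k\psi_i(\theta)\|\le C\|W_{ci}\|^{k+1},\qquad k=0,1,2.\tag{2.3}$$
As $E\|W_{ci}\|^4\le CL^4$, the moment bounds of Proposition 1 in the Appendix hold with $a_k=CL^{k+1}$.

Let $H=-n^{-1}E\,DS(\tilde\theta)$. Proposition 2 gives $E\psi_i(\tilde\theta)=0$, $\inf_n\nu_n>0$ and $h'Hh\ge(\nu_n-\eta_n)h'\Sigma h$. Proposition 3 then gives
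$$\liminf_n\kappa_n>0\qquad\text{and}\qquad\eta_n\le\nu_n/2\ \text{ for large }n.\tag{2.4}$$
Hence $h'Hh\ge\gamma\|h\|^2$ for a fixed $\gamma>0$ and all large $n$. By Proposition 1 with $r=\zeta\sqrt{p_n/n}$, the event in (2.1) fails with probability at most
$$C\Big(\frac1\zeta+\frac{p_n}{\sqrt n}+\zeta\frac{p_n^2}{\sqrt n}\Big).$$
Take $\zeta=2C/\epsilon$ and apply Assumption 4. ∎

Assumption 5 enters only through (2.4), so it may be replaced by that condition. This is a real gain: Assumption 5 forces $\tilde\beta'\Omega\tilde\beta\to0$ (Proposition 3), while (2.4) does not (Example 1).

### 2.2 Gaussian Response

Now $Y_i\sim N(\tilde\beta_0+X_i'\tilde\beta,\sigma^2)$ and the parameter is $\theta=\beta$. A superscript $c$ denotes centering at the sample mean. Eliminating the intercept from equations (2.9) of Jadhav & Ma gives the score
$$S(\beta)=\sum_{i=1}^n(Y_i^c-\beta'W_i^c)(W_i^c+Y_i^c\Omega\beta).\tag{2.5}$$
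Their display (2.10) prints the quadratic term as $W_i^cY_i^c\beta'\Omega\beta$ instead of $\Omega\beta\,\beta'W_i^cY_i^c$, but the Jacobian in their Proposition 6 is that of (2.5).

For this response let
$$\Sigma=\frac1n\sum_iX_i^cX_i^{c\prime},\qquad\kappa_n=\lambda_{\min}(\Sigma),\qquad A=I+\Omega\tilde\beta\tilde\beta'.$$

**Assumption 6.** $\lambda_{\max}(\Omega_1)\le\kappa_n+\lambda_{\min}(\Omega_1)$.

**Assumption 7.** $p_n^3/n\to0$.

**Theorem 2.** *Under Assumptions 1, 2′, 3, 6 and 7, the function $A^{-1}S$, which has the same roots as $S$, satisfies the sign condition at rate $\sqrt{p_n/n}$. So does $S$ itself if $\limsup_n\tau_n<1$, where $\tau_n=\|\Sigma^{-1/2}\Omega\tilde\beta\|\,\|\Sigma^{1/2}\tilde\beta\|$.*

**Proof.** Assumption 6 gives
$$\kappa_n\ge\lambda_1-\lambda_{p_n}\to\lambda_1>0.\tag{2.6}$$
By Proposition 4, $S$ has the form required in Proposition 1, with $a_0=a_2=CL$, $a_1=CL^2$ and $H=A\Sigma$. Here
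$$h'Hh=h'\Sigma h+(h'\Omega\tilde\beta)(\tilde\beta'\Sigma h)\ge(1-\tau_n)h'\Sigma h.$$
The matrix $A^{-1}=I-\Omega\tilde\beta\tilde\beta'/(1+\tilde\beta'\Omega\tilde\beta)$ has bounded operator norm. Thus $A^{-1}S$ obeys the same moment bounds, with $H=\Sigma$.

In both cases Proposition 1 applies with a fixed $\gamma>0$. It bounds the failure probability by $C\{1/\zeta+(1+\zeta)p_n/\sqrt n\}$, and we take $\zeta=2C/\epsilon$. ∎

### 2.3 Covariates Bounded in $L^2$

For either response, Assumption 2 implies
$$\kappa_n\le\frac{\operatorname{tr}\Sigma}{p_n}\le\frac{1+m_2}{p_n}\to0.$$
On the other hand, Assumption 5 gives $\liminf\kappa_n>0$ by Proposition 3, and Assumption 6 gives the same by (2.6). So Assumption 2 is incompatible with each of Assumptions 5 and 6. In particular, the literal Theorem 2 of Jadhav & Ma holds vacuously, with either reading of their display (2.10).

To keep Assumption 2, one must allow $\kappa_n\to0$. The same proof then gives the following result.

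**Theorem 3.** *Suppose that Assumptions 1–3 hold and $n\kappa_n^4\to\infty$. For a Gaussian response, $A^{-1}S$ satisfies the sign condition at rate $1/(\kappa_n\sqrt n)$. For a binary response, $S$ satisfies it at the same rate, provided $\eta_n\le\nu_n/2$ for large $n$.*

**Proof.** Now $L\le C$, so $a_0,a_1,a_2$ are bounded, and we may take $\gamma=\kappa_n/C$. Apply Proposition 1 with $r=\zeta/(\kappa_n\sqrt n)\to0$. The failure probability is at most
$$C\Big(\frac1\zeta+\frac1{\kappa_n\sqrt n}+\frac{\zeta}{\kappa_n^2\sqrt n}\Big)=\frac C\zeta+o(1).\qquad∎$$

## 3. Examples

In all three examples the curves $X_i(\cdot)$ have coordinates
$$X_{ik}=\sqrt{2s_k}\cos(2\pi ik/n),\qquad 1\le k\le p_n<n/2,$$
and their remaining coordinates are zero. Then $\sum_iX_i=0$ and $n^{-1}\sum_iX_iX_i'=\operatorname{diag}(s_1,\dots,s_{p_n})$. We take $\tilde\beta_0=0$ and $p_n^4/n\to0$.

**Example 1 (the hypotheses can be satisfied).** Take a binary response with $s_k=1$, $\lambda_k=1/(4k^2)$, $\tilde\beta=0$ and $m_1=1$. The matrix $n^{-1}\sum_iW_{ci}W_{ci}'$ is within $O_p(p_n/\sqrt n)$ of its mean $I+\Omega_c$, so $B\to1$ in probability. Assumption 5 reads $e^{1/4}/4\le B/2$, and all hypotheses of Theorem 1 hold.

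Next let $0<\sum_k|\tilde\beta_k|\le\delta<1$. Then $\eta_n\le\delta$, while $\nu_n$ is bounded below uniformly in $\delta$. Hence (2.4) holds for small $\delta$. If instead $s_k=\lambda_k$, these bounds on $\eta_n$ and $\nu_n$ persist and Assumption 2 holds. Theorem 3 then applies when $p_n^8/n\to0$.

**Example 2 (the factor $A^{-1}$ cannot simply be dropped).** Take a Gaussian response with $\sigma^2=1$, $\lambda_1=\lambda_2=1$ and $\lambda_k=k^{-2}$ for $k\ge3$. Let $s_2=3$, let all other $s_k=1$, and let $\tilde\beta=(3,3,0,\dots,0)'$. Assumptions 1, 2′, 3, 6 and 7 hold.

For $v=(2,-1,0,\dots,0)'$ we have $v'A\Sigma v=7-9=-2$. Also $\|n^{-1}DS(\tilde\beta)+A\Sigma\|=O_p(p_n/\sqrt n)$ by Proposition 4. Since $S$ is quadratic, the values of $h'S(\tilde\beta+h)$ at $h=\pm sv$ add up to
$$2s^2v'DS(\tilde\beta)v=2ns^2\{2+o_p(1)\}.$$
So $S$ violates the sign condition at every rate. The same happens with $p_n=2$ fixed, where Assumption 2 also holds.

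**Example 3 ($\lambda_1>0$ is needed).** If $K=0$ and all $s_k=0$, Assumptions 1–7 hold. For either response the slope components of $S$ vanish identically, so the supremum in (2.1) is never negative.

## 4. Conclusion

The consistency theorem for the conditional score follows from an exact formula for its mean and one second-moment bound. The rate $\sqrt{p_n/n}$ is obtained for designs whose smallest eigenvalue $\kappa_n$ stays away from zero. Covariates bounded in $L^2$ never form such a design, and for them the argument gives the rate $1/(\kappa_n\sqrt n)$. As in the original theorems, the truncated model is taken to be correct and $\Omega$ to be known. Truncation bias and the estimation of $K$ are not treated here.

## 5. Appendix

### 5.1 Appendix A

The first proposition is a finite-sample form of the classical linearization of an estimating equation.

**Proposition 1.** *Let $S=\sum_i\psi_i$ be a sum of at most $n$ independent, twice continuously differentiable random maps from $\mathbb R^d$ to $\mathbb R^d$. Suppose that $E\psi_i(\tilde\theta)=0$ and*
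$$E\|\psi_i(\tilde\theta)\|^2\le a_0^2,\qquad E\|D\psi_i(\tilde\theta)\|^2\le a_1^2,\qquad E\sup_{\|h\|\le1}\|D^2\psi_i(\tilde\theta+h)\|\le a_2.$$
*Suppose also that $H=-n^{-1}E\,DS(\tilde\theta)$ satisfies $h'Hh\ge\gamma\|h\|^2$ for all $h$, with $\gamma>0$. Then for $0<r\le1$,*
$$P\Big(\sup_{\|h\|=r}h'S(\tilde\theta+h)\ge0\Big)\le\frac1\gamma\Big(\frac{a_0}{r\sqrt n}+\frac{a_1}{\sqrt n}+a_2r\Big).$$

*Proof.* For $\|h\|=r$, Taylor's formula gives $h'S(\tilde\theta+h)\le r^2(Z-n\gamma)$, where
$$Z=\frac{\|S(\tilde\theta)\|}{r}+\|DS(\tilde\theta)+nH\|+r\sum_i\sup_{\|u\|\le1}\|D^2\psi_i(\tilde\theta+u)\|.$$
Both $S(\tilde\theta)$ and $DS(\tilde\theta)+nH$ are sums of independent centered terms. Their mean squared norms are therefore at most $na_0^2$ and $na_1^2$. Hence $EZ\le a_0\sqrt n/r+a_1\sqrt n+na_2r$. Apply Markov's inequality to $P(Z\ge n\gamma)$. ∎

The next proposition is the main step. The case $h=0$ of (5.1) below is the conditional law of Stefanski & Carroll (1987). The resulting formula for $H$ can also be viewed as an instance of the information identity for unbiased estimating functions (Godambe, 1960).

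**Proposition 2.** *For the score (2.2), under Assumptions 1, 2′ and 3, we have $E\psi_i(\tilde\theta)=0$ and $\inf_n\nu_n>0$. If $\kappa_n>0$, then $h'Hh\ge(\nu_n-\eta_n)h'\Sigma h$ for all $h$.*

*Proof.* Fix $\theta=\tilde\theta+h$ and put $\Delta_i=W_{ci}+Y_i\Omega_c\theta$. Both $t_i=\Delta_i'\theta-\theta'\Omega_c\theta/2$ and $V_i=\Delta_i-\Omega_c\theta$ are functions of $\Delta_i$.

Given $Y_i=y$, we have $\Delta_i\sim N(X_{ci}+y\Omega_c\theta,\Omega_c)$. The likelihood ratio of $y=1$ to $y=0$ is thus $\exp(t_i-X_{ci}'\theta)$. The prior odds are $\exp(X_{ci}'\tilde\theta)$, so Bayes' rule gives
$$P(Y_i=1\mid\Delta_i)=F(t_i-X_{ci}'h).\tag{5.1}$$
Consequently
$$E\psi_i(\tilde\theta+h)=E\big[\{F(t_i-X_{ci}'h)-F(t_i)\}V_i\big],$$
which vanishes at $h=0$. Replace $h$ by $sh$, divide by $s$ and let $s\to0$. Dominated convergence, justified by (2.3) and the boundedness of $\dot F$, gives
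$$H=\frac1n\sum_iE\{\dot F(t_i)V_i\}X_{ci}'.$$
Here and below $t_i$ and $V_i$ are evaluated at $\tilde\theta$.

Gaussian integration by parts (Stein, 1981) states that $E\{g(G'\tilde\theta)G\}=E\{\dot g(G'\tilde\theta)\}\,\Omega_c\tilde\theta$ when $G\sim N(0,\Omega_c)$ and $g,\dot g$ are bounded and continuous. Apply it to $G=W_{ci}-X_{ci}$, conditionally on $Y_i$. This yields
$$E\{\dot F(t_i)V_i\}=E\{\dot F(t_i)\}X_{ci}+b_i\Omega_c\tilde\theta,\qquad b_i=E\{\ddot F(t_i)+(Y_i-1)\dot F(t_i)\}\in[-1,1].$$
By the Cauchy–Schwarz inequality,
$$h'Hh\ge\nu_n\,h'\Sigma h-|h'\Omega_c\tilde\theta|\,(h'\Sigma h)^{1/2}\ge(\nu_n-\eta_n)\,h'\Sigma h.$$
Finally, $\dot F(t)\ge e^{-|t|}/4$ and $E|t_i|\le C$, so Jensen's inequality gives $\nu_n\ge e^{-C}/4$. ∎

**Proposition 3.** *Assumption 5 implies $\liminf\kappa_n>0$, $\tilde\beta'\Omega\tilde\beta\to0$ and $\eta_n\to0$.*

*Proof.* The matrix defining $B$ has first diagonal entry $1$, so $0\le B\le1$. Hence, with probability tending to one,
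$$B\ge\lambda_1e^{\lambda_1m_1}\qquad\text{and}\qquad R\le|\log\lambda_1|.$$

Let $v$ be a unit eigenvector of $\Sigma$ for the eigenvalue $\kappa_n$. Then $EB\le n^{-1}\sum_iE(v'W_{ci})^2\le\kappa_n+\lambda_1$. Therefore $\liminf\kappa_n\ge\lambda_1(e^{\lambda_1m_1}-1)>0$.

The variables $W_{ci}'\tilde\theta$ are independent and normal with common variance $q_n=\tilde\beta'\Omega\tilde\beta$. Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. Conditioning on the first variable, we get
$$P(R\le|\log\lambda_1|)\le P\big(\sqrt{q_n}\,|N(0,1)|\le|\log\lambda_1|\big)^{n-1}.$$
The left side tends to one, so $q_n\to0$. Thus $\eta_n^2\le\lambda_1q_n/\kappa_n\to0$. ∎

### 5.2 Appendix B

**Proposition 4.** *Under Assumptions 1, 2′ and 3, the score (2.5) is a sum of $n-1$ independent maps that are centered at $\tilde\beta$. They satisfy the moment bounds of Proposition 1 with $a_0=a_2=CL$ and $a_1=CL^2$, and $H=A\Sigma$.*

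*Proof.* Apply the classical Helmert contrasts
$$(z_1,\dots,z_n)\mapsto\sqrt{\frac{j}{j+1}}\Big(\frac1j\sum_{i\le j}z_i-z_{j+1}\Big),\qquad j=1,\dots,n-1,$$
to the $X_i$, $W_i$ and $Y_i$, and call the results $x_j$, $w_j$ and $y_j$. These contrasts form an orthonormal basis of the vectors orthogonal to the constants. Hence $\sum_jx_jx_j'=n\Sigma$ and
$$S=\sum_j\psi_j,\qquad\psi_j(\beta)=(y_j-\beta'w_j)(w_j+y_j\Omega\beta).$$
Moreover $w_j=x_j+u_j$ and $y_j=x_j'\tilde\beta+e_j$, where all the $u_j\sim N(0,\sigma^2\Omega)$ and $e_j\sim N(0,\sigma^2)$ are independent.

The two factors of $\psi_j(\beta)$ have covariance $\sigma^2\Omega\beta-\sigma^2\Omega\beta=0$. The mean of their product is therefore
$$E\psi_j(\beta)=-(I+\Omega\beta\tilde\beta')\,x_jx_j'(\beta-\tilde\beta).$$
This gives $E\psi_j(\tilde\beta)=0$ and $H=A\Sigma$.

The form of the contrasts shows that $\|x_j\|\le2L$ and $|x_j'\tilde\beta|\le C$. So $E\|w_j\|^4\le CL^4$, while $y_j$ and $y_j-\tilde\beta'w_j=e_j-\tilde\beta'u_j$ have bounded fourth moments. Also $\|D\psi_j(\tilde\beta)\|\le C(\|w_j\|^2+y_j^2)$ and $\|D^2\psi_j\|\le C|y_j|\,\|w_j\|$. The three moment bounds follow from the Cauchy–Schwarz inequality. ∎
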